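# The Worst-Case Capacity Price of Fairness in Network Air Traffic Flow Management

Claude

*Autonomous unpublished manuscript*

At a single congested airport, ration-by-schedule (RBS) allocates delay both fairly and efficiently. This paper determines how much extra capacity is needed, in the worst case, to recover these properties approximately in a network where each flight meets at most $L\ge2$ capacity constraints. A flight's *entitlement* is the largest delay that RBS would give it at any one element of its route, or its own lateness if that is greater. Suppose that capacities are constant in time and airborne holding is bounded. Then every flight can be held to a bounded multiple of its entitlement when capacities are multiplied by more than
$$\alpha_L=\inf_{u>1}\frac{(u+L-1)\ln u}{u-1}=\ln L+\ln\ln L+1+o(1),$$
and in general this is impossible with any smaller factor. Above the threshold, ground holding alone suffices.

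A second result allows time-varying capacities and rerouting. In a feasible instance, a capacity factor $1+\varepsilon\le3/2$ yields one schedule that, for every delay threshold at once, leaves $O(L^{1/\varepsilon}/\ln L)$ times the minimum number of flights above the threshold. This is tight up to an absolute constant. Both guarantees allow an additive overload of at most $2L$ flights per constraint. Neither depends on the number of flights, sectors, or periods.

*Subject classifications:* transportation: air traffic; programming: integer, theory.

## 1. Introduction

When part of the airspace is overloaded, air traffic flow management (ATFM) must decide which flights wait. The decision has to be economical, and airlines have to accept it as fair. At one airport these requirements agree. RBS assigns landing slots in the order of the published schedule. It is the accepted standard in the United States, and it minimizes both total and maximum delay (see Vossen and Ball 2006).

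Optimization models for networks of airports and sectors were developed by Bertsimas and Stock Patterson (1998) and, with rerouting, by Bertsimas, Lulli, and Odoni (2011). The latter paper showed that instances of national size can be solved in minutes, but its §2.3 leaves fairness open in two respects. First, RBS has no agreed counterpart for networks. Second, efficiency and fairness can conflict in a network, as Lulli and Odoni (2007) had shown. The proposed remedy, a slightly superlinear cost of delay, spreads delay in experiments but comes with no guarantee.

Later work built fairness into the model. Barnhart et al. (2012) argued that a flight should expect the largest delay it would receive at any one element rationed in isolation. They penalize the excess over this amount, which they call *time-order deviation*. Bertsimas and Gupta (2016) control reversals and overtaking. These papers optimize given instances and do not determine when a fair solution exists. General results on the price of fairness (Bertsimas, Farias, and Trichakis 2011; Cao et al. 2023) and on optimizing many objectives simultaneously (Kleinberg et al. 2001; Goel and Meyerson 2006) hold capacity fixed. At fixed capacity, the conflict in ATFM is unbounded (§3).

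We therefore measure the price of fairness in capacity, following the resource augmentation approach of Kalyanasundaram and Pruhs (2000). The closest result of this kind is due to Jahanjou et al. (2020). They meet individual deadlines on a switch with a small additive overload, provided that a fractional schedule for the whole switch meets them. For RBS, we know only that each element *separately* can meet the deadlines. The passage from separate elements to a network is what costs capacity.

This paper gives a worst-case answer to both open questions.

- **Network RBS.** For constant capacities and bounded airborne holding, Theorem 1 finds the exact capacity factor $\alpha_L$ needed to guarantee every flight a bounded multiple of its entitlement. Already for two constraints per flight, the factor is 2.
- **Efficiency versus fairness.** For arbitrary capacities and routes, Theorem 2 shows that a reserve $\varepsilon\le1/2$, with a small additive allowance, bounds the conflict independently of the size of the system. It determines the best simultaneous approximation factor to within an absolute constant.

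To our knowledge, both theorems are new. Several tools are borrowed. The upper bound in Theorem 1 combines the one-sided maximal inequality of Riesz (1932) with a quantile inequality of Embrechts et al. (2018). A logarithmic loss in adding $L$ maximal functions is familiar from Stein and Weiss (1969). The lower bound uses the mixability theorem of Wang and Wang (2011) and the population process of Moran (1958). The number $\alpha_L$ has appeared in statistics, as the sharp multiplier for the harmonic mean of $L$ p-values (Vovk and Wang 2020). All rounding uses Karp et al. (1987).

Section 2 gives the model and states the theorems, §3 discusses the size of the bounds, and §4 concludes. Proofs are in the appendix.

## 2. The Mathematical Model

### 2.1. The Formulation

We write the model of Bertsimas, Lulli, and Odoni (2011) in terms of trajectories. Capacity envelopes are not considered, and continued flights appear only in Remark 2.

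**The Capacities.** An *element* is a sector, or the departure or arrival side of an airport. A *cell* $r=(j,t)$ is an element $j$ in a period $t$. A cell is *regulated* if it has a capacity $c_r$, which is a nonnegative integer. Other cells impose no constraint.

**The Decisions.** Each flight $f\in\mathcal F$ has a finite set of *trajectories*. A trajectory specifies the departure time, the route, and the time spent in each sector, and hence the cells that the flight occupies. Its *delay* is the sum of its ground and airborne delays. These are measured against the published trajectory, which uses minimum flying times.

A *schedule* selects one trajectory for each flight. A *fractional schedule* selects a probability distribution over them.

**The Constraints.** The *load* of a cell is the (expected) number of flights occupying it. A schedule is *feasible* if no load exceeds its capacity.

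### 2.2. Ration-by-Schedule in a Network

A *rationing instance of order $L$* has the following features.

1. Each element is either unregulated or has the same capacity $C_j\ge1$ in every period.
2. The published trajectory of each flight occupies at most $L$ regulated cells, called its *requests*.
3. Each element, acting alone, gives each request $(j,t)$ a *slot* $s\ge t$, with at most $C_j$ slots per period. RBS takes the requests in order of $t$ and gives each the earliest available slot.
4. Each flight has an integer *lateness* $e_f\ge0$, due for example to a late inbound aircraft. Its ground delay must be at least $e_f$.

Departure windows and the horizon are assumed long enough to contain the ground delays named below. The *entitlement* $q_f$ is the largest of $e_f$ and the numbers $s-t$ over the requests of $f$. Under RBS with $e_f=0$, this is the benchmark of Barnhart et al. (2012).

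**Theorem 1.** *Let $L\ge2$.*

*(a) For every rationing instance of order $L$, however its slots were assigned, and every $K>1$, there is a schedule that uses only ground holding, gives every flight a delay in $[q_f,Kq_f]$, and has all loads at most*
$$\alpha_L\,\frac K{K-1}\,C_j+L .$$

*(b) For every $\alpha<\alpha_L$, $K\ge1$, and $A\ge0$, there is a rationing instance of order $L$, with RBS slots and one route per flight, that has the following property. Every schedule with airborne delays at most $A$ and ground delays at most $Kq_f+A$ has a load greater than $\alpha C_j+A$.*

*(c) Statement (b) also holds for instances of order $L+1$ in which no flight is late.*

Thus $\alpha_L$ is the exact threshold for a bounded guarantee to every flight. If lateness is excluded and $L\ge3$, the threshold lies between $\alpha_{L-1}$ and $\alpha_L$, and it has the same expansion $\ln L+\ln\ln L+1+o(1)$.

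**Remark 1.** If no flight is late, ground holding can give every flight a delay of at most $q_f$ with loads at most $2\alpha_LC_j+L$. The time-order deviation is then zero. This is proved together with part (a).

**Remark 2.** The proof of (a) works for any integers $q_f$ that are at least the entitlements. This covers continued flights whose published turnaround times are adequate. Let $K\ge2$ be an integer, and let $\bar q_i$ be the largest entitlement among the first $i$ legs of an aircraft. Use $K^{i-1}\bar q_i$ for leg $i$. Delays are then nondecreasing along the rotation, so turnarounds are preserved, and leg $i$ is delayed by at most $K^i\bar q_i$.

**Remark 3.** If slots are assigned from time-varying capacities, part (a) holds with $C_j$ equal to the peak capacity. It gives no better bound in periods of reduced capacity.

### 2.3. Trade-Off Between Efficiency and Fairness

We now allow arbitrary capacities $c_r$ and arbitrary sets of trajectories, including rerouting, speed control, and airborne holding. Each trajectory has a nonnegative cost, such as its delay or the superlinear cost of Bertsimas, Lulli, and Odoni (2011).

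The *tail* of a schedule at $\tau$ is the number of flights with cost greater than $\tau$. Let $N(\tau)$ be the minimum tail at $\tau$ over all feasible schedules. The minimizing schedule may change with $\tau$.

**Theorem 2.** *Let $L\ge2$ and $0<\varepsilon\le1/2$. Consider instances that have a feasible schedule and in which every trajectory occupies at most $L$ regulated cells.*

*(a) Every such instance has a schedule with loads at most $(1+\varepsilon)c_r+2L$ whose tail at every $\tau\ge0$ is at most*
$$\frac{8L^{1/\varepsilon}}{\ln L}\,N(\tau).$$

*(b) For every $A\ge0$, there is such an instance, with cost equal to delay, in which every schedule with loads at most $(1+\varepsilon)c_r+A$ has, at some $\tau$, a tail greater than*
$$\frac{L^{1/\varepsilon}}{140\ln L}\,N(\tau).$$

The schedule in (a) has a maximum cost no greater than that of any feasible schedule. Integrating over $\tau$ shows that it also approximates the minimum of $\sum_f\phi(\mathrm{cost}_f)$ within the stated factor, for all nonnegative nondecreasing $\phi$ at once. No exponent has to be chosen in the objective function.

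With a logarithmic capacity factor, both kinds of fairness hold with absolute constants.

**Corollary 1.** *Suppose that a rationing instance of order $L\ge2$ has a feasible schedule, that every trajectory occupies at most $L$ regulated cells, and that cost equals delay. Then some schedule has loads at most $(2\alpha_L+\log_2(2L+1))C_j+3L$, delays at most $2q_f$, and tails at most $8N(\tau)$.*

## 3. Size of the Capacity Reserve

Table 1 gives the threshold for small $L$.

**Table 1.** The capacity factor needed for a network RBS guarantee.

| $L$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\alpha_L$ | 2 | 2.75 | 3.22 | 3.56 | 4.56 | 5.48 |

Reserves of this size are not available in practice, so the main operational message of Theorem 1 is negative. No rule can promise every flight a fixed multiple of its entitlement on the strength of a modest reserve. The instances that prove this are very large and involve many time scales. They do not describe a typical day.

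To obtain the expansion of $\alpha_L$, put $u=1+Lv$, so that the function to be minimized is $(1+1/v)\ln(1+Lv)$. At $v=\ln L$ it equals $\ln L+\ln\ln L+1+o(1)$. For $v\ge1$ it is at least $\ln L+\ln v+(\ln L)/v\ge\ln L+\ln\ln L+1$. For $v\le1$ it is at least $2\ln(1+L/2)$.

Exponential dependence on $1/\varepsilon$ arises even between total delay and maximum delay. Take a complete $L$-ary tree of height $h$. Put $M$ flights at each node and a cell of capacity $M$ at each nonroot node. Each flight has two options:

- occupy its own node's cell with no delay, or, at the root, occupy no cell with delay $D+1$;
- occupy the cells of all its node's children with delay $D$.

The last step of the appendix realizes such options as trajectories. The first options give total delay $M(D+1)$, and the second options give maximum delay $D$.

Now consider a schedule with maximum delay $D$ and loads at most $(1+\varepsilon)M$. By induction on $i$, at least $(1-i\varepsilon)M$ flights take the second option at every node of depth $i$. The total delay is therefore at least $DM\sum_{i\le h}(1-i\varepsilon)_+L^i$. For $\varepsilon=0$, the loss is unbounded as $h$ grows.

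The schedules in Theorems 1(a) and 2(a) are obtained by solving linear programs with one variable per trajectory and rounding the solutions. The running time is polynomial in the size of these programs.

## 4. Conclusions

For constant capacities and bounded airborne holding, a network version of RBS can be guaranteed above the capacity factor $\alpha_L$ and cannot be guaranteed below it. For general capacities and routes, a reserve $\varepsilon\le1/2$ and an additive allowance of $2L$ reduce the worst-case conflict between efficiency and fairness to $\Theta(L^{1/\varepsilon}/\ln L)$. In both cases the price depends on the number of constraints that one flight meets, and not on the size of the network.

Three questions remain: the exact threshold when no flight is late, the right form of Theorem 1 under sharp changes in capacity, and whether an online rule can attain $\alpha_L$.

## Appendix

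Auxiliary notation is local to each proof.

**Proposition 1.** *Let $x$ be a fractional schedule. Let $\mathbf M$ be a nonnegative matrix with one column per trajectory and column sums at most $\Delta$. One can find in polynomial time a schedule $\hat x$, supported on the support of $x$, with $\mathbf M\hat x\le\mathbf Mx+\Delta$ in every row.*

**Proof.** Karp et al. (1987) prove the following. Suppose that in every column of a matrix the positive entries sum to at most $\Delta$ and the negative entries to at least $-\Delta$. Then any vector can be rounded in polynomial time, each coordinate to its floor or ceiling, so that every row increases by less than $\Delta$.

Append to $\mathbf M$ one row for each flight, with entry $-\Delta$ on that flight's trajectories. After rounding, each flight has at least one trajectory. Discard any surplus. □

**Proposition 2** (Riesz 1932). *Let $E\subset\mathbb Z$ be finite and $x>0$. At most $|E|/x$ integers are left endpoints of integer intervals in which $E$ has density greater than $x$.*

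**Proof.** There are finitely many such endpoints. Repeatedly take the smallest one not yet covered, and select one of its intervals. The selected intervals are disjoint, cover all the endpoints, and have total length at most $|E|/x$. □

For $0<a<1/L$, put $b=1-(L-1)a$. The substitution $u=b/a$ gives
$$\alpha_L=\inf_{0<a<1/L}\frac{\ln(b/a)}{b-a}.\tag{1}$$

### Proof of Theorem 1(a) and Remark 1

Let $\beta=K/(K-1)$ and $I_f=\{q_f,\dots,\lfloor Kq_f\rfloor\}$. By Proposition 1, it suffices to find a fractional schedule with ground delays in $I_f$ and loads at most $\alpha_L\beta C_j$. By linear programming duality, one exists if, for all finitely supported prices $p_j(t)\ge0$,
$$\sum_f\min_{g\in I_f}\sum_{(j,t)\text{ request of }f}p_j(t+g)\le\alpha_L\beta\sum_jC_j\sum_tp_j(t).\tag{2}$$

Let $g$ be uniform on $I_f$, realized on the probability space $[0,1]$. For a request $h=(j,t)$ of $f$, let $X_h=p_j(t+g)$. Let $Q_h$ be its nonincreasing rearrangement, so that $Q_h(x)>y$ exactly when $\Pr(X_h>y)>x$.

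Fix $a$ and $b$ as in (1). For each request of $f$, delete a set of measure $a$ on which $X_h$ is largest. What remains contains a set $S$ of measure $1-La=b-a$, and $\int_SX_h\le\int_a^bQ_h$. Hence
$$\min_g\sum_hX_h\le\frac1{b-a}\sum_h\int_a^bQ_h(x)\,dx.\tag{3}$$
This is the quantile inequality of Embrechts et al. (2018).

Next fix an element $j$ and a level $y>0$, and let $E=\{t:p_j(t)>y\}$. Consider a request $h=(j,t)$ of $f$ with slot $s$. Since $t\le s\le t+q_f$, the interval $[s,t+\lfloor Kq_f\rfloor]$ contains $t+I_f$. Its length is at most $|I_f|+q_f\le\beta|I_f|$, because $|I_f|>(K-1)q_f$.

If $Q_h(x)>y$, then $E$ has density greater than $x/\beta$ in this interval. Each period holds at most $C_j$ slots. By Proposition 2, at most $\beta C_j|E|/x$ requests at $j$ satisfy $Q_h(x)>y$. Integrating over $y$ gives
$$\sum_{h\text{ at }j}Q_h(x)\le\frac{\beta C_j}{x}\sum_tp_j(t).\tag{4}$$
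Sum (3) over the flights, apply (4), and take the infimum over $a$. This proves (2).

For Remark 1, use $I_f=\{0,\dots,q_f\}$. Each slot now lies inside $t+I_f$. The intervals in which $E$ has density greater than $x$ have a subfamily with the same union that covers no point more than twice. Their union therefore has at most $2|E|/x$ points, and (4) holds with $\beta=2$. □

### Proof of Theorem 1(b) and (c)

We first construct a measure for which the preceding argument is tight, and then turn it into flights.

**Proposition 3.** *There is a measure $\mu$ of total mass $\alpha_L$ on $\{x\in[0,1]^L:\sum_\ell x_\ell=1\}$ such that*
$$\Lambda(y):=\int\#\{\ell:x_\ell\ge y\}\,d\mu\le1/y\qquad(0<y\le1).$$

**Proof.** Let
$$\psi(y)=\frac1y+\frac{L-1}{1-(L-1)y}=\frac1{y(1-(L-1)y)}.$$
This function decreases up to $y_0=1/(2(L-1))$ and increases on $[y_0,1/L]$. The expression in (1) is $1/L$ times the mean of $\psi$ over $[a,1/L]$.

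For $L\ge3$, this mean tends to infinity as $a\to0$ and is increasing for $a\ge y_0$. It is therefore minimized at some $a\le y_0$, where it equals $\psi(a)$. For $L=2$ we have $\alpha_2=2$, and we take $a=b=1/2$. In both cases,
$$a\le y_0,\qquad \alpha_L=\frac1{Lab},\qquad \ln\frac ba=\frac1L\Big(\frac1a-\frac1b\Big).$$

Wang and Wang (2011) prove the following. If a distribution on $[a,b]$ has a monotone density and its mean lies in $[a+(b-a)/L,\ b-(b-a)/L]$, then there are $L$ random variables with this distribution whose sum is constant.

When $a<b$, the density proportional to $x^{-2}$ on $[a,b]$ has mean $1/L=a+(b-a)/L$, so the theorem applies and the sum is 1. Let $\mu_1$ be the resulting joint law, scaled to mass $(1/a-1/b)/L$. When $a=b$, let $\mu_1=0$.

Let $\mu_2$ be the image, under
$$x\mapsto\Big(x,\frac{1-x}{L-1},\dots,\frac{1-x}{L-1}\Big),$$
of the measure $x^{-2}dx$ on $[b,1]$ together with a unit atom at 1. Its mass is $1/b$. Thus $\mu=\mu_1+\mu_2$ has mass $(b-a+La)/(Lab)=\alpha_L$.

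The last $L-1$ coordinates under $\mu_2$ are almost everywhere less than $a$. Hence $\Lambda(y)=1/y$ for $y\ge a$. For $y<a$,
$$\Lambda(y)=\frac1a+(L-1)\Big(\frac1b-\frac1{1-(L-1)y}\Big)=\frac1y+\psi(a)-\psi(y)\le\frac1y.\qquad\square$$

**Proposition 4.** *Let $\alpha<\alpha_L$, and let $J$ and $A$ be positive integers. There are a rationing instance of order $L$, with one route per flight, and a finite set $\Pi$ of regulated cells of total capacity $c(\Pi)$, such that:*

*(i) the published trajectories respect all capacities, and $e_f\ge A$ for all $f$;*

*(ii) every trajectory of $f$ with ground delay in $[e_f,Je_f]$ and airborne delay at most $A$ occupies a cell of $\Pi$;*

*(iii) $|\mathcal F|>\alpha\,c(\Pi)$.*

**Proof.** Each sector will carry a binary word that marks its part of $\Pi$. A flight's sectors will be chosen so that, at every admissible delay, one of them shows a 1. We use rational masses of flights and rational capacities, and clear denominators at the end.

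*Step 1: Discrete weights.* Fix $\theta\in(0,1)$ and an integer $m\ge2$. For $x$ in the simplex, the integers $\lfloor(m+L)x_\ell\rfloor$ sum to at least $m$. Lower them, by a fixed rule, to a nonnegative integer vector $\kappa$ with sum $m$. Push $\theta\mu/(m+L)$ forward under this map, and round the weights down slightly to rationals $w_\kappa$. With $u_k=\sum_\kappa w_\kappa\#\{\ell:\kappa_\ell=k\}$, Proposition 3 gives
$$\sum_\kappa w_\kappa\ge\frac{\theta^2\alpha_L}{m+L},\qquad\sum_{k'\ge k}u_{k'}\le\frac\theta k\quad(1\le k\le m).\tag{5}$$

*Step 2: The Moran chain.* Take $m$ colored individuals. In one step, choose an ordered pair uniformly with replacement, and give the second individual the color of the first. The number $k$ of individuals of any one color is a Markov chain. It moves to each of $k\pm1$ with probability $k(m-k)/m^2$, and otherwise stays at $k$.

This chain is a martingale and is eventually absorbed at $0$ or $m$. Started from 1, it therefore reaches $k$ with probability $1/k$. Choose $H$ so that it reaches each $k\le m$ within $H$ steps with probability at least $\theta/k$.

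By (5) and monotone coupling, there is a random variable $Z\in\{0,\dots,m\}$ with $\Pr(Z=k)=u_k$ for $k\ge1$ that never exceeds the largest state visited in the first $H$ steps. It depends only on those steps and on independent randomization, and all probabilities involved are rational. If $Z\ge1$, let $D\in\{0,\dots,H\}$ be the first time at which the chain equals $Z$.

*Step 3: Random words.* Fix integers $\lambda\ge A$ and $B>J$. Define random binary words recursively.

- $W(0,k)$ consists of $\lambda$ ones with probability $k/m$, and otherwise of $\lambda$ zeros.
- $V(n,k)$ is obtained by taking one step of the chain from $k$ to $k'$ and generating $W(n-1,k')$. Its length is $P_n=\lambda B^{n-1}$.
- $W(n,k)$ is the concatenation of $B$ independent copies of $V(n,k)$, called its *blocks*. We say that it has *level* $n$ and *state* $k$.

Each position of these words is 1 with probability $k/m$.

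If $\sum_\ell\kappa_\ell=m$, then the $L$ words $W(n,\kappa_\ell)$ can be coupled so that exactly one of them has a 1 at each position. The same holds for the words $V(n,\kappa_\ell)$. To see this, take a population with $\kappa_\ell$ individuals of color $\ell$. For $n=0$, give the ones to the color of a uniformly chosen individual. For $V$, take one step of the whole population and use induction. For $W$, repeat independently in each block.

*Step 4: Sectors.* Fix an integer $R>H$. For each $i\in\{H+1,\dots,H+R\}$ and each possible value $\omega$ of $W(i,1)$, create a sector $(i,\omega)$ whose capacity in every period is
$$C(i,\omega)=\frac{\Pr(W(i,1)=\omega)}{\lambda B^i}.$$
Identify the positions of $\omega$ with the periods $0,\dots,\lambda B^i-1$.

In *experiment $i$*, generate $\omega=W(i,1)$ and an independent uniform position $t$. The probability of obtaining the cell $((i,\omega),t)$ is exactly its capacity. The nested subwords containing $t$ have levels $i,i-1,\dots,0$. Their states form a Moran chain started from 1 and independent of $t$. Generate $Z$ and $D$ from this chain.

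Give the outcome the *mark* $(n,k)$ if $Z=k\ge1$, $n=i-D$, and $t$ lies in one of the first $B-J$ blocks of its level-$n$ subword. The *view* of a marked outcome consists of the offset $z$ of $t$ within that block, together with the next $J$ blocks.

Conditional on $t$, the chain, and $Z$, those $J$ blocks are independent copies of $V(n,k)$. Let $\nu_{n,k}$ be the sum, over all experiments, of their probability measures restricted to outcomes marked $(n,k)$. If $H+1\le n\le R$, every value $D=0,\dots,H$ corresponds to an available experiment $i=n+D$. Therefore:

- $\nu_{n,k}$ has mass $(1-J/B)u_k$;
- under the normalized measure, $z$ is uniform on $\{0,\dots,P_n-1\}$, and the viewed blocks are independent copies of $V(n,k)$, independent of $z$.

An outcome has at most one mark. Hence the measures $\nu_{n,k}$ together put at most $C(i,\omega)$ on any cell of sector $(i,\omega)$.

*Step 5: Flights.* For each $n\in\{H+1,\dots,R\}$ and each $\kappa$, create a mass $(1-J/B)w_\kappa$ of flights with lateness $P_n$, distributed as follows. Draw one uniform offset $z$. Draw $J$ independent $L$-tuples of blocks with marginals $V(n,\kappa_\ell)$, each tuple coupled as in Step 3. For each $\ell$ with $\kappa_\ell\ge1$, draw the flight's $\ell$th request from $\nu_{n,\kappa_\ell}$, conditioned on the view given by $z$ and the $\ell$th components of the tuples.

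Each such request has the normalized law $\nu_{n,\kappa_\ell}$. By the definition of $u_k$, the requests belonging to $(n,k)$ together have measure exactly $\nu_{n,k}$. Thus the requests respect all capacities.

Let $g\in[P_n,JP_n]$. For every request $((i,\omega),t)$ of the flight, the position $t+g$ falls at the same place within the viewed blocks. Components with $\kappa_\ell=0$ consist entirely of zeros. By the coupling, some request has $\omega(t+g)=1$.

*Step 6: Routes.* Make $L$ copies, or *layers*, of the set of sectors. Shift the periods of successive layers so that they are far apart. Make $L$ copies of each flight, and assign the requests to the layers in the $L$ cyclic ways. Each layer receives exactly the original mass of requests.

Each flight crosses its requested sectors in layer order, spending one period in each. Private unregulated sectors fill the gaps, and airports are unregulated. This gives valid routes and proves (i).

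Let $\Pi$ consist, in every layer, of the cells that lie at a 1 of their sector's word or at most $A$ periods after one. With ground delay $g$ and airborne delay at most $A$, a flight enters the sector of a request for period $t$ during $[t+g,t+g+A]$. Thus (ii) follows from Step 5.

Ones occur in runs of length at least $\lambda$, so $c(\Pi)\le LR(1+A/\lambda)/m$. The mass of flights is $L(R-H)(1-J/B)\sum_\kappa w_\kappa$. By (5),
$$\frac{|\mathcal F|}{c(\Pi)}\ge\alpha_L\,\theta^2\,\frac m{m+L}\cdot\frac{(1-H/R)(1-J/B)}{1+A/\lambda}.$$
Choose $\theta$ close to 1 and $m$ large, which fixes $H$. Then choose $R$, $B$, and $\lambda$ large. This proves (iii). Finally, multiply all masses and capacities by a common denominator. □

**Proof of (b).** We may assume that $A$ is a positive integer. Apply Proposition 4 with $J\ge K+1$. Replace each flight by $M$ copies, and multiply the capacities by $M$. By (i), RBS grants every request its scheduled period. Hence $q_f=e_f$ and $Kq_f+A\le Je_f$.

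By (ii), any schedule of the stated kind puts total load at least $M|\mathcal F|$ on $\Pi$. By (iii), this exceeds $\alpha Mc(\Pi)+A|\Pi|$ when $M$ is large. □

**Proof of (c).** We may assume that $\alpha>0$. Choose $\alpha'\in(\alpha,\alpha_L)$ and an integer $G$ with $(1-\alpha/G)\alpha'>\alpha$. Apply Proposition 4 with $\alpha'$ and $J\ge KG+1$. Scale by $M$ as before, where $M$ is divisible by every $Ge_f$.

Remove the lateness, keeping $e_f$ as a parameter. Give the $M$ copies of flight $f$ their own origin airport, with departure capacity $M/(Ge_f)$. The order is now $L+1$. The RBS entitlements of these copies are less than $Ge_f$, so their permitted ground delays are at most $Je_f$.

Suppose that all loads are at most $\alpha C_j+A$. Then at most $\alpha M/G+Ae_f$ copies of $f$ have ground delay less than $e_f$. Every other copy occupies a cell of $\Pi$. The total load on $\Pi$ is therefore at least
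$$(1-\alpha/G)M|\mathcal F|-A\sum_fe_f,$$
which exceeds $\alpha Mc(\Pi)+A|\Pi|$ for large $M$. This is a contradiction. □

### Proof of Theorem 2(a) and Corollary 1

**Proposition 5.** *Consider a feasible instance in which every trajectory occupies at most $L$ regulated cells. For $0<\eta<1$ and $V>0$, put*
$$\rho=\frac{\ln(1+LV/(1-\eta))}{\ln(1+V)},\qquad\Gamma=\frac V{\eta\ln(1+V)}.$$
*There is a schedule with loads at most $\rho c_r+2L$ and tails at most $(2\Gamma+2)N(\tau)$.*

**Proof.** It suffices to consider $\tau$ in the finite set $\Theta$ consisting of 0 and the trajectory costs. Let $n(\tau)$ be the minimum tail at $\tau$ over feasible fractional schedules. It is nonincreasing, it vanishes at $\max\Theta$, and $\lceil n(\tau)\rceil\le N(\tau)$.

*Step 1: Duality.* We first seek a fractional schedule with loads at most $\rho c_r$ and tails at most $\Gamma n(\tau)$. Take multipliers $p_r\ge0$ and $w_\tau\ge0$, and put $\phi(\gamma)=\sum_{\tau<\gamma}w_\tau$. Let $y_f$ be the minimum, over the trajectories of $f$, of $\phi(\text{cost})$ plus the prices of the cells occupied. By duality, it suffices to prove
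$$Y\le\rho P+\Gamma Z,\quad\text{where }Y=\sum_fy_f,\quad P=\sum_rc_rp_r,\quad Z=\sum_\tau w_\tau n(\tau).\tag{6}$$

Lay out the flights as unit intervals on $(0,\infty)$ in order of nonincreasing $y_f$. On a second half-line, lay out the cells as intervals of length $c_r$ in order of nonincreasing price. This defines nonincreasing step functions $y^*$ and $p^*$, extended by zero, with integrals $Y$ and $P$.

Let $T(s)=\min\{\tau\in\Theta:n(\tau)\le s\}$ and $z(s)=\phi(T(s))$. Since $T(s)>\tau$ exactly when $n(\tau)>s$, we have $\int_0^\infty z=Z$.

*Step 2: A rearrangement inequality.* We claim that, for all $a,b,v>0$,
$$\int_{a+b}^{a+b+v}y^*\le v\,z(a)+\int_b^{b+Lv}p^*.\tag{7}$$

Take a feasible fractional schedule whose tail at $T(a)$ is at most $a$. Divide each flight's interval among its trajectories according to this schedule. Treat points beyond $|\mathcal F|$ as dummies that cost nothing and occupy nothing. By feasibility, the points occupying a cell can be mapped injectively into that cell's interval, preserving measure. Each point has at most $L$ images.

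From $(0,a+b+v)$, remove the points whose trajectory costs more than $T(a)$. They have measure at most $a$. Remove also the points having an image in $(0,b)$. They have measure at most $b$. Choose a set $S$ of measure $v$ among the remaining points.

Because $y^*$ is nonincreasing, $\int_Sy^*$ is at least the left side of (7). At each point of $S$, the value of $y^*$ is at most $z(a)$ plus the prices at its images. These images form a subset of $(b,\infty)$ of measure at most $Lv$. This proves (7).

*Step 3: Integration over scales.* In (7), take $a=\eta s$, $b=(1-\eta)s$, and $v=Vs$. Integrate with respect to $ds/s$ over $(0,\infty)$, using the identity
$$\int_0^\infty\frac{ds}s\int_{\lambda_1s}^{\lambda_2s}h=\ln\frac{\lambda_2}{\lambda_1}\int_0^\infty h\qquad(h\ge0).$$
The result is
$$Y\ln(1+V)\le\frac V\eta Z+P\ln\Big(1+\frac{LV}{1-\eta}\Big),$$
which is (6).

*Step 4: Rounding.* Consider a trajectory of positive cost in the support of the fractional schedule just obtained. Let $\sigma$ be the largest element of $\Theta$ below its cost. Then $n(\sigma)>0$. Put the trajectory in *band* $\lfloor\log_2\lceil n(\sigma)\rceil\rfloor$.

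Apply Proposition 1 with a row of coefficients 1 for each cell and a row of coefficients $L$ for each band. Column sums are at most $2L$. Each load therefore increases by at most $2L$, and the count in each band by at most 2.

Fix $\tau\in\Theta$, and put $\bar n=\lceil n(\tau)\rceil$. If $\bar n=0$, no trajectory in the support costs more than $\tau$. Otherwise, all such trajectories lie in bands $0,\dots,I$, where $I=\lfloor\log_2\bar n\rfloor$.

Let $\tau'$ be the smallest element of $\Theta$ with $\lceil n(\tau')\rceil<2^{I+1}$. Every trajectory in these bands costs more than $\tau'$, so their fractional mass is at most $\Gamma n(\tau')\le2\Gamma\bar n$. The rounded tail is at most $2\Gamma\bar n+2(I+1)\le(2\Gamma+2)\bar n$. □

For Theorem 2(a), take $\eta=\varepsilon/(1+\varepsilon)$ and $1+V=((1+\varepsilon)L)^{1/\varepsilon}$. Then
$$1+\frac{LV}{1-\eta}\le(1+\varepsilon)L(1+V)=(1+V)^{1+\varepsilon},$$
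so $\rho\le1+\varepsilon$. Moreover,
$$\Gamma\le(1+\varepsilon)^{1+1/\varepsilon}\frac{L^{1/\varepsilon}}{\ln L}\le\frac{27}8\,\frac{L^{1/\varepsilon}}{\ln L}.$$
Since $L^{1/\varepsilon}/\ln L\ge2$, it follows that $2\Gamma+2\le8L^{1/\varepsilon}/\ln L$. □

For Corollary 1, take $V=1$ and $\eta=1/2$. Then $\rho=\log_2(2L+1)$ and $2\Gamma+2<8$. Compute also the schedule of Theorem 1(a) with $K=2$. Give each flight whichever of its two trajectories has the smaller delay. The loads are at most the sums of the loads in the two schedules. □

### Proof of Theorem 2(b)

Put $k=\lfloor\log_2L\rfloor$ and $n=\lfloor k/\varepsilon\rfloor-1$, so that $n\ge k$. Write $n=mk+n'$ with $0\le n'<k$, and set
$$\delta=k/n,\quad \beta=1+\delta,\quad \varphi=n'/k,\quad d=\ln L,\quad x_0=n'\ln2,\quad R=md+x_0.$$
Then $\varepsilon<\delta\le1$, $m\ge1$, $x_0<d$, and $\delta(m+\varphi)=1$.

*Step 1: A continuous system.* Flights have positions $x\in[0,X]$, mass $\beta e^xdx$, and *value* $e^{-x}$. Resources have positions $x\in[0,X+\ln2L]$, capacity $e^xdx$, and *price* $e^{-x}$. A flight may take any collection of at most $L$ units of resources. Its cost is the positive part of its value minus their total price.

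The total value is $\beta X$, and the total price of all capacity is $X+\ln 2L$. Any assignment using at most $1+\varepsilon$ times the capacities therefore has total cost at least
$$(\delta-\varepsilon)X-(1+\varepsilon)\ln2L.\tag{8}$$

*Step 2: Each tail separately can be small.* We claim that for every $\tau>0$, some feasible assignment has tail at most $\delta^2e^{-R}/\tau$.

The flights carry value at density $\beta$, and the resources can absorb it at density 1. A flight at $x$ can take $\ell\le L$ units at $x+\ln\ell$ at no cost. This moves its value to the right by $\ln\ell$.

Define $x_1$ by $e^{-x_1}=\tau/\delta$, and put $x_2=x_1-R$. We describe an assignment on the whole line and then restrict it to the flights in $[0,X]$. Every flight will use positions between $x$ and $x+\ln2L$, so the restriction is valid.

**Flights with $x\le x_2$.** A fraction $1/\beta$ take one unit at their own position. The others take nothing, and their mass is at most $\delta e^{x_2}=\delta^2e^{-R}/\tau$. These will be the only flights that can cost more than $\tau$.

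**Flights with $x=x_2+\xi$, where $0<\xi\le R$.** Move value density
$$g(\xi)=\delta\big(\varphi+\lceil(\xi-x_0)/d\rceil\big)\le1$$
to the right by $d$. If $\xi\le x_0$, also move density $\delta/k$ to each of the $k-n'$ points of $(x_0,k\ln2]$ that are congruent to $\xi$ modulo $\ln2$. These moves use at most $2^k\le L$ units per flight, and each destination receives total density $\delta\varphi$. Leave the remaining value in place.

The density absorbed at $x_2+\xi$ is then:

- $\beta-\delta\varphi-\delta(1-\varphi)=1$ for $0<\xi\le x_0$;
- at most $\beta-\delta(\varphi+1)+\delta\varphi=1$ for $x_0<\xi\le d$;
- $\beta-g(\xi)+g(\xi-d)=1$ for $d<\xi\le R$;
- $g(\xi-d)\le1$ for $R<\xi\le R+d$.

All these flights have cost zero, and they use only resources in $(x_2,x_1+d]$.

**Flights with $x>x_1$.** These have value $y<\tau/\delta$. If $y\le\tau$, take nothing. Otherwise take $L$ units of price $p=(y-\tau/2)/L$, at cost $\tau/2$. These resources lie beyond $x_1+d$. Flights have mass $\beta\,dy/y^2$ and resources have capacity $dp/p^2$, so the ratio of load to capacity is
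$$\frac{\beta L^2p^2}{y^2}=\beta\Big(1-\frac\tau{2y}\Big)^2\le(1+\delta)(1-\delta/2)^2\le1.$$
This proves the claim.

The minimum tail is always at most $\beta e^X$, and it is zero for $\tau\ge1$. Its integral over $\tau$ is therefore at most
$$\beta+X\delta^2e^{-R}.\tag{9}$$

The total cost of an assignment is the integral of its tail. As $X\to\infty$, the ratio of (8) to (9) tends to $(\delta-\varepsilon)e^R/\delta^2$. We have $\delta-\varepsilon\ge\varepsilon/n$ and $n\ge k/(3\varepsilon)$, so $(\delta-\varepsilon)/\delta^2\ge1/(3k)$. Also,
$$e^R=L^m2^{n'}\ge\tfrac12L^{n/k}\ge\tfrac12L^{1/\varepsilon-2/k}\ge\tfrac1{32}L^{1/\varepsilon}.$$
The limiting ratio is thus at least $L^{1/\varepsilon}/(96k)$, which exceeds $L^{1/\varepsilon}/(140\ln L)$. Fix $X$ so that the ratio of (8) to (9) also exceeds this number. It remains to realize the system as an ATFM instance with arbitrarily small relative errors.

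*Step 3: A finite system.* Round values down and prices up to multiples of $1/D$, and merge equal values and equal prices into types. Round the masses of the flight types down, and the capacities up, to nearby rationals. The assignments of Step 2 remain feasible, and their costs do not increase. The bound (8) changes by an amount that tends to zero as the rounding is refined.

An *option* is a multiset of at most $L$ resource types. Let $G$ be at least the number of options and at least the total number of units in all options. Number the options from zero. For a flight type to which option $i$ costs $\gamma$, give that option the integer delay $GD\gamma+i$. The options of a flight now have distinct delays. Measured in units of $GD$, each delay exceeds the corresponding cost by less than $1/D$. This increases (9) by at most $\beta e^X/D$.

Make $G$ copies of each flight type and each resource type. Number all the units in all the options. In copy $h$ of a flight type, let unit $i$ use copy $h+i\pmod G$ of its resource. No resource copy now occurs twice among one flight's options. Using the same assignment in all copies reproduces the original load on each resource copy. Both (8) and (9) are multiplied by $G$.

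*Step 4: Trajectories.* Turn each resource copy $r$ into a sector that is regulated only in one period $t_r$, with these periods far apart. A flight crosses the sectors of all its options in order of $t_r$, spending one period in each. Private unregulated sectors fill the gaps. If $r$ belongs to the option with delay $\Delta$, the flight is scheduled to cross it in period $t_r-\Delta$.

Allow no airborne holding. Give each class of identical flights its own origin airport. This airport is unregulated at the delays of the options and has capacity zero at all other delays in the departure window.

At the delay of an option, a flight occupies exactly that option's regulated cells. At any other delay, its only regulated cell is at the closed airport. Thus every trajectory occupies at most $L$ regulated cells. The empty options form a feasible schedule.

Finally, multiply all masses and capacities by a large integer $M$. Choose it so that they become integral, together with a rational optimal assignment for each of the finitely many thresholds. The additive allowance $A$ lowers the bound on total delay only by a constant independent of $M$.

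For large $D$ and then large $M$, every schedule with loads at most $(1+\varepsilon)c_r+A$ therefore has total delay greater than
$$\frac{L^{1/\varepsilon}}{140\ln L}\int_0^\infty N(\tau)\,d\tau .$$
Since total delay is the integral of the tail, the required inequality holds at some $\tau$. □
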